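\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{{\bf E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\Box$\medskip}


\begin{document}

\title{\bf Best Constants in the Mixed-Sign Gaussian Product Inequality with at Most Two Dominant Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among centered Gaussian vectors with unit variances, independent coordinates minimize $\E[\prod_{j=1}^n|X_j|^{\alpha_j}]$ when the exponents $\alpha_j>-1$ all have the same sign. We study the minimum when both signs occur. Call $X_j$ dominant if $\alpha_j(\alpha_1+\dots+\alpha_n)>0$. We prove that, if at most two variables are dominant, then the minimum is attained by a vector made of independent blocks of identical variables. The best constant is thus an explicit minimum over set partitions. This holds for every $n$, and it solves the three-dimensional problem for all exponents. For arbitrary exponents with nonzero sum, we find the best lower bound that depends only on this sum and on the dimension spanned by the dominant variables. The partition formula with three or more dominant variables remains open in general.
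\end{abstract}

\section{Introduction and main results}

We call a centered Gaussian random vector ${\bf X}=(X_1,\dots,X_n)$ \emph{standardized} if each coordinate has variance one. Its covariance matrix may be singular. For a standard Gaussian variable $Z$, put
$$
m(s):=\E[|Z|^s]=\frac{2^{s/2}}{\sqrt{\pi}}\,\Gamma\left(\frac{1+s}{2}\right)\ \ (s>-1),\qquad m(s):=\infty\ \ (s\le -1).
$$
The Gaussian product inequality (GPI) asserts that every standardized ${\bf X}$ satisfies
\begin{equation}\label{gpi}
\E\left[\prod_{j=1}^n|X_j|^{\alpha_j}\right]\ge \prod_{j=1}^n m(\alpha_j)
\end{equation}
when $\alpha_1,\dots,\alpha_n>0$. Frenkel \cite{F08} proved it for $\alpha_j=2$, and Li and Wei \cite{LW12} conjectured it in this generality. For $n=3$ and even exponents, see Lan et al. \cite{LHS20} and Herry et al. \cite{HMP24}. The full conjecture was recently proved by Ouimet and Greaves \cite{OG26}. Wei \cite{W14} had shown that \eqref{gpi} also holds when all the exponents lie in $(-1,0)$.

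When the signs are mixed, \eqref{gpi} fails. Russell and Sun \cite{RS22} showed that
\begin{equation}\label{opp}
\E\left[|X_1|^{-a}|X_2|^{b}\right]\le m(-a)\,m(b),\qquad a\in(0,1),\ b>0,
\end{equation}
and Hu et al. \cite{HZZ23} made this quantitative. Zhou, Zhao, Hu and Song \cite{ZZHS} took up the case $n\ge3$. They extended \eqref{opp} to any number of negative exponents, and they obtained lower bounds such as
\begin{equation}\label{zzhs}
\E\left[|X_1|^{-a}|X_2|^{b}|X_3|^{c}\right]\ge (1-\rho_{12}^2)^{b/2}(1-\rho_{13}^2)^{c/2}\,m(-a)\,m(b)\,m(c),
\end{equation}
where $a\in(0,1)$, $b,c>0$ and $\rho_{ij}=\E[X_iX_j]$. Lan et al. \cite{LOS25} treated all sign patterns, assuming the GPI, and this assumption was removed in \cite[Corollary 7]{OG26}. With $I=\{i:\alpha_i<0\}$, the result for a nonsingular covariance matrix is
\begin{equation}\label{los}
\E\left[\prod_{j=1}^n|X_j|^{\alpha_j}\right]\ge \E\left[\prod_{i\in I}|X_i|^{\alpha_i}\right]\prod_{j\notin I}\Var\big(X_j\,|\,(X_i)_{i\in I}\big)^{\alpha_j/2}\,m(\alpha_j).
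\end{equation}

The bounds \eqref{zzhs} and \eqref{los} are exact for independent coordinates. However, their correction factors tend to zero when a variable with a positive exponent approaches the span of those with negative exponents, whereas the moment stays bounded away from zero. So they leave open the question that \eqref{gpi} answers for exponents of one sign: what is the smallest value of the moment, and which vectors attain it?

To describe our answer, fix $\alpha=(\alpha_1,\dots,\alpha_n)\in(-1,\infty)^n$ and write
$$
F_\alpha({\bf X}):=\E\left[\prod_{j=1}^n|X_j|^{\alpha_j}\right]\in(0,\infty],\qquad
\alpha(B):=\sum_{j\in B}\alpha_j,\qquad D:=\sum_{j=1}^n\alpha_j.
$$
For a partition $\mathcal P$ of $\{1,\dots,n\}$, take the variables to be identical inside each block and independent across blocks. Then $F_\alpha=\prod_{B\in\mathcal P}m(\alpha(B))$. Hence no lower bound valid for all ${\bf X}$ can exceed
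$$
\mu(\alpha):=\min_{\mathcal P}\prod_{B\in\mathcal P}m(\alpha(B)).
$$
We call the index $j$, and the variable $X_j$, \emph{dominant} if $\alpha_jD>0$.

Let $\mathcal P({\bf X})$ be the partition in which $i$ and $j$ share a block when $X_i=\pm X_j$ almost surely. From each block $B$ with $\alpha(B)\ne0$, choose one variable and give it the exponent $\alpha(B)$. The resulting variables $Y_1,\dots,Y_p$ and exponents $a_1,\dots,a_p$ are the \emph{reduced form} of $({\bf X},\alpha)$. Thus $\prod_j|X_j|^{\alpha_j}=\prod_k|Y_k|^{a_k}$ almost surely, and $\sum_ka_k=D$.

\begin{thm}\label{th-1}
Let $\alpha\in(-1,\infty)^n$, and let ${\bf X}$ be a standardized Gaussian vector whose dominant variables span a space of dimension at most two. Then
\begin{equation}\label{main}
\E\left[\prod_{j=1}^n|X_j|^{\alpha_j}\right]\ge \min_{\mathcal P}\prod_{B\in\mathcal P}\E\left[|Z|^{\alpha(B)}\right].
\end{equation}
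Equality holds if and only if $Y_1,\dots,Y_p$ are independent and $\mathcal P({\bf X})$ attains the minimum. In particular, if at most two indices are dominant, then $\mu(\alpha)$ is the minimum of $F_\alpha$ over all standardized Gaussian vectors.
\end{thm}

\begin{rem}\label{rem-1}
(i) If $n=3$ and both signs occur, or if $n=4$ and each sign occurs twice, then at most two indices are dominant, whatever the sizes of the exponents.

(ii) Suppose that $\alpha_1,\alpha_2>0$, that $\alpha_j<0$ for $j\in I=\{3,\dots,n\}$, and that $D\ge0$. Then the best constant is
$$
\min\Big\{m(D),\ \min_{S\subset I}\,m\big(\alpha_1+\alpha(S)\big)\,m\big(\alpha_2+\alpha(I\setminus S)\big)\Big\}.
$$
Indeed, by Lemma \ref{lem-m}(b) below, a block contained in $I$ can be merged with a block of positive sum without increasing the product. Theorem \ref{th-1} also covers two negative exponents together with any number of positive ones, provided that $D\le0$.

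(iii) The largest value of $F_\alpha$ is much easier to find. Let $-a<0$ and $b>0$ be the sums of the negative and of the positive exponents. If $a<1$, applying the weighted arithmetic-geometric mean inequality to each group, and then \eqref{opp}, gives $F_\alpha\le m(-a)m(b)$. The partition by sign attains this value, which is infinite if $a\ge1$. For $n=3$ and one negative exponent, this is the upper bound of \cite{ZZHS}.
\end{rem}

The next theorem puts no restriction on the number of dominant variables. We write $\psi=\Gamma'/\Gamma$.

\begin{thm}\label{th-2}
Let $\alpha\in(-1,\infty)^n$ with $D\ne0$. Let ${\bf X}$ be a standardized Gaussian vector whose dominant variables span a space of dimension $r$.

(i) There is a standardized Gaussian vector ${\bf X}'$ with covariance matrix of rank at most $r$ such that $F_\alpha({\bf X}')\le F_\alpha({\bf X})$. Moreover, $F_\alpha$ attains its minimum at a covariance matrix whose rank is at most the number of dominant indices.

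(ii) If $D\le -r$, then $F_\alpha({\bf X})=\infty$. If $D>-r$, then
\begin{equation}\label{rank}
F_\alpha({\bf X})\ge 2^{D/2}\,\frac{\Gamma(\frac{r+D}{2})}{\Gamma(\frac r2)}\exp\left\{\frac D2\Big(\psi\big(\tfrac12\big)-\psi\big(\tfrac r2\big)\Big)\right\}.
\end{equation}
For given $r$ and $D$, the right side is the infimum of the left side over all $n$, $\alpha$ and ${\bf X}$.
\end{thm}

In dimension three the constants take a simple form. The following proposition treats the two sign patterns studied in \cite{ZZHS}. Together with \eqref{gpi}, it gives the minimum for all nonzero exponents in $(-1,\infty)$.

\begin{pro}\label{pro-1}
Let $(X_1,X_2,X_3)$ be a standardized Gaussian vector. For $a\in(0,1)$ and $b\ge c>0$,
\begin{equation}\label{three-a}
\E\left[|X_1|^{-a}|X_2|^{b}|X_3|^{c}\right]\ge
\begin{cases} m(b-a)\,m(c), & a\le b,\\ m(b+c-a), & a\ge b.\end{cases}
\end{equation}
For $1>a\ge b>0$ and $c>0$,
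\begin{equation}\label{three-b}
\E\left[|X_1|^{-a}|X_2|^{-b}|X_3|^{c}\right]\ge
\begin{cases} m(c-a)\,m(-b), & c\le a,\\ m(c-a-b), & c\ge a.\end{cases}
\end{equation}
All four bounds are attained. In particular, $\E[|X_1X_2/X_3|^s]\ge\E[|Z|^s]$ for every $s\in(-1,1)$.
\end{pro}

We conjecture that \eqref{main} holds without any hypothesis on the dominant variables. We have not been able to prove this. The last two results support the conjecture, and both allow any number of exponents of each sign. The first proves it near almost every point of the hyperplane $D=0$.

\begin{pro}\label{pro-2}
Let $\alpha^0\in(-1,\infty)^n$ have sum zero, and suppose that $\alpha^0(S)\neq0$ for every nonempty proper subset $S$ of $\{1,\dots,n\}$. Then for all $\alpha$ in some neighborhood of $\alpha^0$, every standardized Gaussian vector satisfies $F_\alpha({\bf X})\ge m(D)=\mu(\alpha)$.
\end{pro}

Replace $\alpha$ by $\varepsilon\alpha$ in \eqref{main} and let $\varepsilon\to0$. The second-order terms give
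\begin{equation}\label{logconj}
\Var\left(\sum_{j=1}^n\alpha_j\log|X_j|\right)\ge\frac{\pi^2}{8}\min_{\mathcal P}\sum_{B\in\mathcal P}\alpha(B)^2.
\end{equation}
For nonnegative weights this is \cite[Corollary 5]{OG26}. The next bound extends that corollary to weights of both signs.

\begin{pro}\label{pro-3}
Let $\alpha\in\R^n$ with $D>0$, and define $\tau\in(0,\max_j\alpha_j]$ by $\sum_{j:\alpha_j>0}\min(\alpha_j,\tau)=D$. Then every standardized Gaussian vector satisfies
\begin{equation}\label{logvar}
\Var\left(\sum_{j=1}^n\alpha_j\log|X_j|\right)\ge\frac{\pi^2}{8}\sum_{j:\alpha_j>0}\min(\alpha_j,\tau)^2.
\end{equation}
Suppose in addition that the negative weights can be divided into groups with sums $\tau-\alpha_j$, one group for each $j$ with $\alpha_j>\tau$. Then \eqref{logvar} is attained and coincides with \eqref{logconj}.
\end{pro}

The bounds \eqref{zzhs} and \eqref{los} come from writing negative powers as mixtures of Gaussian weights. We study a minimizer instead, as Herry et al. \cite{HMP24} did for even exponents. Varying a minimizer through its linear images is a familiar device in the theory of Brascamp--Lieb inequalities; see, e.g., Barthe \cite{B98}. Here the information comes from the second variation. A suitable partial trace of it can be computed exactly, and this forces the reduced form into the span of the dominant variables. If that span lies in a plane, the classical Euler--Poisson--Darboux equations show that a minimizer has no reduced exponent of the wrong sign.

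\section{Proofs}

Subsection 2.1 sets up the notation and proves four lemmas. The results of Section 1 are then proved in order. The case $n=1$ is trivial, so we assume $n\ge2$.

\subsection{Preliminaries}

Every standardized Gaussian vector can be realized as $X_j=\ip{u_j}{G}$, where $G$ is a standard Gaussian vector in $\R^n$ and $u=(u_1,\dots,u_n)$ is a tuple of unit vectors. We write
$$
f(x):=\prod_{j=1}^n|\ip{u_j}{x}|^{\alpha_j},\qquad F_\alpha(u):=\E[f(G)].
$$
The reduced form is $Y_k=\ip{v_k}{G}$, where $v_1,\dots,v_p$ are pairwise nonparallel. We shall use three elementary facts.

\begin{itemize}
\item[(F1)] By Fatou's lemma, $F_\alpha(u)$ is lower semicontinuous in $(\alpha,u)$. Hence $F_\alpha$ attains its minimum on each of the compact sets
$$
\mathcal K_r:=\big\{u:\ \dim\operatorname{span}\{u_j:\alpha_jD>0\}\le r\big\},\qquad r\ge1.
$$
\item[(F2)] Near a point of $v_k^\perp$ that lies on no other $v_l^\perp$, the function $f$ is almost everywhere comparable to $|\ip{v_k}{x}|^{a_k}$. Thus $F_\alpha(u)<\infty$ implies $a_k>-1$ for all $k$. Also, $f$ is almost everywhere constant only if $p=0$.
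\item[(F3)] If $D=0$, then $\E[\log f(G)]=D\,\E[\log|Z|]=0$. By Jensen's inequality and (F2), $F_\alpha(u)\ge1$, with equality if and only if $p=0$.
\end{itemize}

\begin{lem}\label{lem-m}
(a) For $t\ge0$, the ratio $m(s+t)/m(s)$ is nondecreasing in $s>-1$.

(b) If $st\le0$, then $m(s+t)\le m(s)m(t)$.

(c) If $st\ge0$, then $m(s+t)\ge m(s)m(t)$.
\end{lem}
{\bf Proof.} By H\"older's inequality, $\log m$ is convex on $(-1,\infty)$, which gives (a). In (b) and (c) we may assume that the side claimed to be larger is finite. If $t\ge0$, compare the ratio in (a) at $s$ and at $0$, using $m(0)=1$. By symmetry, this leaves only the case $s,t<0$. There (a), with increment $-t$, gives $m(s)/m(s+t)\le m(0)/m(t)$. \eop

\begin{lem}\label{lem-same}
(Ouimet and Greaves \cite{OG26}, Wei \cite{W14})
Let $(Y_1,\dots,Y_p)$ be a standardized Gaussian vector. Suppose that $a_1,\dots,a_p$ all lie in $(0,\infty)$ or all lie in $(-1,0)$. Then $\E[\prod_k|Y_k|^{a_k}]\ge\prod_km(a_k)$, with equality if and only if the $Y_k$ are independent.
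\end{lem}
{\bf Proof.} The positive case is \cite[Theorem 1]{OG26}. We recall the argument in the negative case in order to record the equality statement. Let $\Sigma$ be the covariance matrix, and let $T={\rm diag}(t_1,\dots,t_p)$ with all $t_k>0$. By Hadamard's inequality,
$$
\E\left[e^{-\sum_kt_kY_k^2}\right]=\det\big(I+2T^{1/2}\Sigma T^{1/2}\big)^{-1/2}\ge\prod_k(1+2t_k)^{-1/2}=\prod_k\E\left[e^{-t_kY_k^2}\right],
$$
and the inequality is strict unless $\Sigma=I$. Now integrate, using $|y|^{a}=\Gamma(-a/2)^{-1}\int_0^\infty e^{-ty^2}t^{-a/2-1}dt$ for $a<0$. \eop

The following lemma is the main step. It is valid for every $r$.

\begin{lem}\label{lem-span}
Let $D\ne0$, and suppose that $u$ minimizes $F_\alpha$ on $\mathcal K_r$, with $F_\alpha(u)<\infty$. Then every eigenvalue $\lambda$ of
$$
M:=\sum_{j=1}^n\alpha_ju_ju_j'=\sum_{k=1}^pa_kv_kv_k'
$$
satisfies $\lambda(D-\lambda)\ge0$, where $'$ denotes transposition. Consequently, $v_1,\dots,v_p$ all lie in the span of the dominant vectors $u_j$.
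\end{lem}
{\bf Proof.} Let $\E_f$ and $\Var_f$ refer to the probability measure given by $\E_f[h(G)]=\E[h(G)f(G)]/F_\alpha(u)$. The function $f$ is homogeneous of degree $D$. So, in polar coordinates, $|G|$ and $G/|G|$ are independent under this measure, and $|G|$ has density proportional to $\rho^{n+D-1}e^{-\rho^2/2}$. In particular $n+D>0$ and $\E_f[|G|^4]=(n+D+2)\E_f[|G|^2]$. Therefore
\begin{equation}\label{radial}
\E_f\big[\ip{y}{G}^2|G|^2\big]=(n+D+2)\,\E_f\big[\ip{y}{G}^2\big],\qquad y\in\R^n.
\end{equation}

Fix a symmetric matrix $P$. For small $|\varepsilon|$, let $u_j^\varepsilon$ be the unit vector in the direction of $(I+\varepsilon P)^{-1/2}u_j$. An invertible linear map preserves dimensions, so $u^\varepsilon\in\mathcal K_r$. Put $\Phi(\varepsilon)=\log F_\alpha(u^\varepsilon)-\log F_\alpha(u)$. A change of variables in the Gaussian integral gives
$$
\Phi(\varepsilon)=\frac12\log\det(I+\varepsilon P)+\log\E_f\left[e^{-\varepsilon\ip{G}{PG}/2}\right]-\frac12\sum_{j=1}^n\alpha_j\log\ip{u_j}{(I+\varepsilon P)^{-1}u_j}.
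$$
Since $|G|^2$ has a gamma law under $\E_f$, the function $\Phi$ is smooth near $0$. Note that no derivative falls on the singular function $f$. We obtain
\begin{align*}
2\Phi'(0)&=\tr P-\E_f[\ip{G}{PG}]+\tr(MP),\\
4\Phi''(0)&=\Var_f(\ip{G}{PG})-2\tr(P^2)-4\tr(MP^2)+2\sum_{j=1}^n\alpha_j\ip{u_j}{Pu_j}^2=:H(P).
\end{align*}
As $\Phi$ has a minimum at $0$ for every $P$,
\begin{equation}\label{kkt}
\E_f[GG']=I+M,\qquad H(P)\ge0\ \text{ for every symmetric }P.
\end{equation}

Let $e_1,\dots,e_n$ be an orthonormal basis with $Me_1=\lambda e_1$, and set $P_i=\frac12(e_1e_i'+e_ie_1')$ for $1\le i\le n$. Then $\ip{x}{P_ix}=\ip{e_1}{x}\ip{e_i}{x}$, so that
$$
\sum_{i=1}^n\ip{x}{P_ix}^2=\ip{e_1}{x}^2|x|^2,\qquad \sum_{i=1}^nP_i^2=\frac{n+2}{4}\,e_1e_1'+\frac14\,I.
$$
By \eqref{kkt}, $\E_f[\ip{G}{P_iG}]$ equals $1+\lambda$ for $i=1$ and vanishes for $i\ge2$. Using \eqref{radial}, $\tr M=D$ and $|u_j|=1$, we find
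\begin{align*}
\sum_i\Var_f(\ip{G}{P_iG})&=(n+D+2)(1+\lambda)-(1+\lambda)^2, & 2\sum_i\tr(P_i^2)&=n+1,\\
4\sum_i\tr(MP_i^2)&=(n+2)\lambda+D, & 2\sum_{i,j}\alpha_j\ip{u_j}{P_iu_j}^2&=2\lambda.
\end{align*}
Hence
\begin{align*}
0\le\sum_{i=1}^nH(P_i)&=(n+D+2)(1+\lambda)-(1+\lambda)^2-(n+1)-(n+2)\lambda-D+2\lambda\\
&=\lambda(D-\lambda).
\end{align*}

It follows that $DM$ is positive semidefinite. Let $y$ be orthogonal to all the dominant $u_j$. A block with $a_kD>0$ contains a dominant index, so $\ip{v_k}{y}=0$ for such $k$. Therefore
$$
0\le D\ip{y}{My}=\sum_{k:\,a_kD<0}a_kD\,\ip{v_k}{y}^2,
$$
and $y$ is orthogonal to the remaining $v_k$ as well. This proves the last assertion. \eop

\begin{lem}\label{lem-plane}
Let $a_1,\dots,a_p>-1$ have sum $D$, and put
$$
J(\theta):=\int_0^\pi\prod_{k=1}^p|\sin(t-\theta_k)|^{a_k}\,dt.
$$
Then $J$ is smooth on the set where $\theta_1,\dots,\theta_p$ are distinct modulo $\pi$. At every critical point in this set,
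\begin{equation}\label{crit}
\partial_k^2J=a_k(D-a_k)\,J,\qquad k=1,\dots,p,
\end{equation}
where $\partial_k=\partial/\partial\theta_k$.
\end{lem}
{\bf Proof.} Fix a point $\theta^0$ of the set. Choose a smooth partition of unity $\chi_1,\dots,\chi_p$ on $\R/\pi\mathbb Z$ such that the support of $\chi_k$ contains no $\theta_l^0$ with $l\ne k$. Substituting $t=\theta_k+s$ in the $k$th piece gives
$$
J(\theta)=\sum_{k=1}^p\int_0^\pi|\sin s|^{a_k}\Big\{\chi_k(\theta_k+s)\prod_{l\ne k}|\sin(s+\theta_k-\theta_l)|^{a_l}\Big\}\,ds.
$$
For $\theta$ near $\theta^0$, the expression in braces is smooth in $(s,\theta)$ and entire in the exponents. Thus $J$ is smooth in $\theta$, and $J$ and its $\theta$-derivatives are holomorphic in $(a_1,\dots,a_p)$ on $\{\operatorname{Re}a_k>-1\text{ for all }k\}$.

For $k\ne l$ we have
$$
\cot(t-\theta_k)\cot(t-\theta_l)=-1+\cot(\theta_l-\theta_k)\big[\cot(t-\theta_l)-\cot(t-\theta_k)\big].
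$$
If all the exponents are real and larger than $2$, we may differentiate the original integral twice under the integral sign. This gives the Euler--Poisson--Darboux equations
\begin{equation}\label{epd}
\partial_k\partial_lJ=-a_ka_lJ+\cot(\theta_l-\theta_k)\,(a_l\,\partial_kJ-a_k\,\partial_lJ),\qquad k\ne l.
\end{equation}
By analytic continuation, \eqref{epd} holds for all exponents larger than $-1$. At a critical point it reads $\partial_k\partial_lJ=-a_ka_lJ$. Finally, $J$ is unchanged by a common shift of the angles, so $\sum_l\partial_lJ\equiv0$. Hence $\partial_k^2J=-\sum_{l\ne k}\partial_k\partial_lJ$, and \eqref{crit} follows. \eop

\subsection{Proof of Theorem \ref{th-1}}

The stated conditions for equality are sufficient, because they give $F_\alpha({\bf X})=\prod_km(a_k)=\mu(\alpha)$.

Suppose first that $D=0$. Every partition product is a value of $F_\alpha$, and the partition with one block gives $1$. So (F3) shows that $F_\alpha\ge1=\mu(\alpha)$. Equality forces $p=0$, in which case the stated conditions hold.

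Now let $D\ne0$. We may assume that $F_\alpha({\bf X})<\infty$. The vector ${\bf X}$ is represented by a point of $\mathcal K_2$. Let $u$ be any minimizer of $F_\alpha$ on $\mathcal K_2$, with reduced form $(v_k,a_k)_{k\le p}$. Then $F_\alpha(u)<\infty$, and all $a_k>-1$ by (F2).

Choose a plane $\Pi$ that contains the dominant vectors $u_j$. By Lemma \ref{lem-span}, it contains $v_1,\dots,v_p$. In orthonormal coordinates on $\Pi$, write $v_k=(-\sin\theta_k,\cos\theta_k)$. The angles are distinct modulo $\pi$. If $G_\Pi$ is the projection of $G$ onto $\Pi$, then polar coordinates give
\begin{equation}\label{polar}
F_\alpha(u)=\frac1\pi\,\E\big[|G_\Pi|^D\big]\,J(\theta).
\end{equation}
In particular, $\E[|G_\Pi|^D]$ is finite.

For each $k$, rotate all the vectors of the block of $v_k$ inside $\Pi$ through a common small angle, and leave the blocks of sum zero in place. The dominant vectors stay in $\Pi$, so the new tuple belongs to $\mathcal K_2$. Formula \eqref{polar} holds for it with the new angles. Therefore $\theta$ is a local minimum of $J$, and Lemma \ref{lem-plane} yields
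$$
a_k(D-a_k)\ge0,\qquad k=1,\dots,p.
$$
Since $a_k\ne0$, we get $a_kD>0$. So all the reduced exponents of $u$ have the same sign, and Lemma \ref{lem-same} gives
\begin{equation}\label{chain}
F_\alpha({\bf X})\ge F_\alpha(u)\ge\prod_{k=1}^pm(a_k)\ge\mu(\alpha).
\end{equation}
The last step holds because blocks of sum zero contribute the factor $m(0)=1$. This proves \eqref{main}.

If $F_\alpha({\bf X})=\mu(\alpha)$, then ${\bf X}$ is itself a minimizer on $\mathcal K_2$, and we may take $u$ to represent it. Equality then holds throughout \eqref{chain}. Hence $\mathcal P({\bf X})$ is optimal, and $Y_1,\dots,Y_p$ are independent by Lemma \ref{lem-same}.

Finally, if at most two indices are dominant, then every ${\bf X}$ satisfies the hypothesis, and an optimal partition attains $\mu(\alpha)$. In this case $p\le2$ in \eqref{chain}, so only the two-dimensional case of Lemma \ref{lem-same} is used. \eop

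\subsection{Proof of Theorem \ref{th-2}}

(i) Since $D\ne0$, we have $r\ge1$. If $F_\alpha({\bf X})=\infty$, take ${\bf X}'=(Z,\dots,Z)$. Otherwise, let $u$ minimize $F_\alpha$ on $\mathcal K_r$, and let $V$ be the span of its dominant vectors. By Lemma \ref{lem-span}, every block with nonzero sum lies in $V$. Replacing all the vectors of the other blocks by one unit vector of $V$ does not change $F_\alpha$. The resulting tuple lies in $V$ and defines ${\bf X}'$. For the second assertion, apply the first to a global minimizer, which exists by (F1) with $r=n$.

(ii) Write $X_j'=\ip{w_j}{G_r}$, where $w_1,\dots,w_n$ are unit vectors in $\R^r$ and $G_r$ is a standard Gaussian vector in $\R^r$. Let $\Theta=G_r/|G_r|$. By Jensen's inequality and rotation invariance,
$$
F_\alpha({\bf X}')=\E\big[|G_r|^D\big]\,\E\left[\prod_{j=1}^n|\ip{w_j}{\Theta}|^{\alpha_j}\right]\ge\E\big[|G_r|^D\big]\exp\big(D\,\E[\log|\Theta_1|]\big).
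$$
The factor $\E[|G_r|^D]$ is infinite for $D\le-r$, and equals $2^{D/2}\Gamma(\frac{r+D}2)/\Gamma(\frac r2)$ otherwise. Moreover,
$$
\E[\log|\Theta_1|]=\E[\log|Z|]-\E[\log|G_r|]=\tfrac12\big(\psi(\tfrac12)-\psi(\tfrac r2)\big).
$$
This proves the lower bound.

To see that it cannot be improved, let $n>\max(r,|D|)$ and $\alpha_j=D/n$ for all $j$. Choose $w_1,\dots,w_n$ independently and uniformly on the unit sphere of $\R^r$. They span $\R^r$ almost surely. The average of $F_\alpha$ over this choice is
$$
\E\big[|G_r|^D\big]\,\big(\E[|\Theta_1|^{D/n}]\big)^n,
$$
which tends to the right side of \eqref{rank} as $n\to\infty$. \eop

\subsection{Proof of Proposition \ref{pro-1}}

At most two indices are dominant. By Theorem \ref{th-1}, it suffices to compare the five partitions of $\{1,2,3\}$.

For the exponents $(-a,b,c)$, parts (c), (b) and (a) of Lemma \ref{lem-m} give in turn
$$
m(-a)m(b+c)\ge m(-a)m(b)m(c)\ge m(c-a)m(b)\ge m(b-a)m(c).
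$$
The remaining partition gives $m(b+c-a)$. By the same lemma, this is at least $m(b-a)m(c)$ if $b\ge a$, and at most $m(b-a)m(c)$ if $b\le a$. This proves \eqref{three-a}.

For the exponents $(-a,-b,c)$ we have in the same way
$$
m(-a-b)m(c)\ge m(-a)m(-b)m(c)\ge m(-a)m(c-b)\ge m(c-a)m(-b).
$$
The remaining value $m(c-a-b)$ is at least $m(c-a)m(-b)$ if $c\le a$, and at most this product if $c\ge a$. This proves \eqref{three-b}. The last assertion is the case $a=b=c=|s|$, and is trivial for $s=0$. \eop

\subsection{Proof of Proposition \ref{pro-2}}

It suffices to prove that $F_\alpha\ge m(D)$, since this also gives $\mu(\alpha)=m(D)$. Suppose, to the contrary, that $\alpha^k\to\alpha^0$ and $F_{\alpha^k}(u^k)<m(D_k)$, where $D_k=\sum_j\alpha_j^k\to0$. Passing to a subsequence, we may assume that $|D_k|\le1/2$ and $u^k\to u$.

By (F1), $F_{\alpha^0}(u)\le1$. By (F3), every block of $u$ has sum zero, so there is only one block. After changes of sign and rotations, we may assume that $u_1^k=e$ is fixed and that $u_j^k\to e$ for all $j$. The vectors $u_j^k$ are not all equal to $e$, since otherwise $F_{\alpha^k}(u^k)=m(D_k)$. So for large $k$ we can write
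$$
u_j^k=\frac{e+h_kw_j^k}{\sqrt{1+h_k^2|w_j^k|^2}},\qquad w_j^k\perp e,\quad w_1^k=0,\quad\max_j|w_j^k|=1,\quad 0<h_k\to0.
$$
We may also assume that $w_j^k\to w_j$. Put
$$
\xi_j^k=\ip{w_j^k}{G},\qquad W_k(t)=\sum_{j=1}^n\alpha_j^k\log\big|1+\xi_j^k/t\big|,
$$
and define $\xi_j$ and $W$ in the same way from $w_j$ and $\alpha^0$. The variables $\xi_j^k$ are independent of $\ip{e}{G}$. Let $\varphi$ be the standard Gaussian density. The substitution $\ip{e}{G}=h_kt$ gives
\begin{equation}\label{blow}
F_{\alpha^k}(u^k)=\big(1+O(h_k^2)\big)\Big(m(D_k)+h_k^{1+D_k}(I_k+L_k)\Big),
\end{equation}
where
$$
I_k=\E\int_\R|t|^{D_k}\varphi(h_kt)\big(e^{W_k(t)}-1-W_k(t)\big)\,dt,\qquad
L_k=\E\int_\R|t|^{D_k}\varphi(h_kt)\,W_k(t)\,dt.
$$

In $L_k$, pair $t$ with $-t$ and rescale each term. This yields
$$
L_k=\sum_{j=1}^n\alpha_j^k\,\E\left[|\xi_j^k|^{1+D_k}\int_0^\infty s^{D_k}\varphi\big(h_k|\xi_j^k|s\big)\log|1-s^{-2}|\,ds\right].
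$$
The integrands are bounded by the integrable function $(1+|G|)^{3/2}(s^{1/2}+s^{-1/2})\big|\log|1-s^{-2}|\big|$. Also,
$$
\int_0^\infty\log|1-s^{-2}|\,ds=\Big[(s+1)\log(s+1)+(s-1)\log|s-1|-2s\log s\Big]_0^\infty=0.
$$
Hence $L_k\to0$ by dominated convergence.

The integrand of $I_k$ is nonnegative, so Fatou's lemma gives
$$
\liminf_{k\to\infty}I_k\ge\varphi(0)\,\E\int_\R\big(e^{W(t)}-1-W(t)\big)\,dt.
$$
Choose $i$ with $|w_i|=1$, and let $S=\{j:w_j=w_i\}$. Then $i\in S$ and $1\notin S$, so $\alpha^0(S)\ne0$. Almost surely, $\xi_i\ne0$ and $\xi_j\ne\xi_i$ for all $j\notin S$. Thus $|W(t)|\to\infty$ as $t\to-\xi_i$, and therefore $\liminf_kI_k>0$.

Since $h_k^2=o(h_k^{1+D_k})$, formula \eqref{blow} now gives $F_{\alpha^k}(u^k)>m(D_k)$ for large $k$. This is a contradiction. \eop

\subsection{Proof of Proposition \ref{pro-3}}

Regard $s_j=\operatorname{sgn}X_j$ as a unit vector in $L^2$. Sheppard's formula states that $\ip{s_i}{s_j}=\frac2\pi\arcsin\rho_{ij}$. On the other hand,
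$$
\operatorname{Cov}(\log|X_i|,\log|X_j|)=\tfrac12\arcsin^2\rho_{ij};
$$
see \cite[Remark 4.5]{OG26}, where this is derived from the formula of Nabeya \cite{N51}. On the span of $s_1,\dots,s_n$, define the positive semidefinite operators
$$
A_+=\sum_{j:\alpha_j>0}\alpha_j\,s_j\otimes s_j,\qquad A_-=\sum_{j:\alpha_j<0}|\alpha_j|\,s_j\otimes s_j,
$$
and let $A=A_+-A_-$. The two formulas above give
$$
\Var\left(\sum_j\alpha_j\log|X_j|\right)=\frac{\pi^2}8\sum_{i,j}\alpha_i\alpha_j\ip{s_i}{s_j}^2=\frac{\pi^2}{8}\tr(A^2).
$$

Let $T=\min(A_+,\tau)$, defined by the spectral theorem, and let
$$
g(x)=2x\min(x,\tau)-\min(x,\tau)^2=\min(x,\tau)^2+2\tau(x-\tau)_+,\qquad x\ge0.
$$
The function $g$ is convex, and $g(0)=0$. Since $\tr((A-T)^2)\ge0$ and $\tau I-T$ is positive semidefinite,
$$
\tr(A^2)\ge2\tr(A_+T)-\tr(T^2)-2\tr(A_-T)\ge\tr g(A_+)-2\tau\tr A_-.
$$
The operator $A_+$ has the same nonzero eigenvalues as the Gram matrix of the vectors $\sqrt{\alpha_j}\,s_j$ with $\alpha_j>0$. The diagonal entries of that matrix are the $\alpha_j$. Hence $\tr g(A_+)\ge\sum_{j:\alpha_j>0}g(\alpha_j)$ by Jensen's inequality. The definition of $\tau$ gives $\tr A_-=\sum_j(\alpha_j-\tau)_+$, and \eqref{logvar} follows.

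Under the additional hypothesis, join each group of negative weights to its index $j$, and leave all other indices as singletons. The nonzero block sums of this partition are the numbers $\min(\alpha_j,\tau)$ with $\alpha_j>0$, so the corresponding block vector attains \eqref{logvar}. Since \eqref{logvar} applies to the block vector of every partition, this partition also attains the minimum in \eqref{logconj}. \eop

\end{document}
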